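\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tf}{tf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Mmin}{\mathcal M_{\min}}
\newcommand{\so}{\mathfrak{so}(n)}

\title{Discrete Double-Bracket Flows under Persistent Noise:\\ Almost-Global Stability up to the Sharp Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
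We study the Cayley double-bracket iteration on $SO(n)$ driven by observations $C_k=C_{\rm sig}+\sigma_k^2I+E_k$. Li and Feng proved that it ignores $\sigma_k^2$ and that, for $E_k=0$ and steps of order $1/(\sqrt n\,\Delta^2)$, it diagonalizes $C_{\rm sig}$ from almost every start. Here $\Delta$ is the spread of the spectrum. We show that their conclusion holds exactly when the step is at most $2/\Delta^2$. We then remove the hypothesis $E_k=0$. For every step below the threshold and every noise sequence below an inverse-polynomial level, almost every orbit reaches a noise ball of the optimal order. Unlike the earlier noise threshold, this level does not depend on the start. If the $E_k$ are independent with bounded densities, the ball is reached from \emph{every} start in polynomial time. The noise need not be centered, and its random part may be exponentially smaller than its bias. The proofs rest on a maximum principle for the sorted diagonal, which controls the drift of an orbit along non-isolated saddles.
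\end{abstract}

\section{Introduction}

A streaming eigensolver receives matrices $C_k=C_{\rm sig}+\sigma_k^2I+E_k$ and must find the eigenvectors of $C_{\rm sig}$, however large the scalar background $\sigma_k^2$ is. Li and Feng~\cite{LF} proposed to rotate the current frame $M$ along the commutator $[A,\diag A]$, where $A=M^\top C_kM$. Scalars drop out of this commutator, so only the trace-free part of $E_k$ affects the orbit.

Their global convergence theorem~\cite[Theorem~4.8]{LF} has three restrictions. It requires a step $\eta<1/((4\sqrt n+8)\|\tf C_{\rm sig}\|_2^2)$, it assumes $E_k=0$, and it gives no time bound. Their extension to noisy data~\cite[Theorem~4.9]{LF} follows the noiseless orbit until it is nearly diagonal. The tolerated noise then decays exponentially in the hitting time of that orbit, which is unbounded as the start varies.

The obstacle is that the saddles form continua, already for $n=3$. Persistent noise can carry an orbit along such a continuum forever, while the unstable directions rotate or disappear. It can also push the objective upward where the gradient is small. We show that, for this iteration, both effects are controlled by the partial sums of the sorted diagonal of $A$.

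\paragraph{Contributions.} Let $\Delta$ be the spread and $g$ the smallest gap of the spectrum of $C_{\rm sig}$.
\begin{enumerate}
\item \textbf{The exact step-size threshold.} Noiseless convergence from almost every start holds if and only if $\eta\le2/\Delta^2$ (Theorem~\ref{thm:step}). This enlarges the range in~\cite{LF} by a factor of at least $2\sqrt n+4$.
\item \textbf{An optimal noise ball.} Trace-free noise of size $\varepsilon$ leaves an eigenbasis error $O(\varepsilon/g)$ (Theorem~\ref{thm:iss}). The bound in~\cite{LF} is of order $\Delta^2\varepsilon/g^3$.
\item \textbf{Global convergence under persistent noise.} Our main result is that almost every orbit reaches this ball, for every noise sequence below one inverse-polynomial level (Theorem~\ref{thm:global}).
\item \textbf{Uniform entry times.} The entry time from a Haar start has an exponential tail, uniformly over noise sequences. With independent noise of bounded density, it is polynomial from every start (Theorem~\ref{thm:time}).
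\end{enumerate}

\paragraph{Scope.} We analyze the exact Cayley iteration of~\cite{LF} with a constant step and no modification. All statements hold for arbitrary $\sigma_k^2$. The polynomial time bound needs some randomness in $E_k$. Without it, our bound is exponential in a polynomial.

\section{Problem Setup and the Sharp Step Size}

\subsection{Observation Model}

Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $\tf X=X-\frac{\tr X}{n}I$. Let $n\ge2$. The matrices $C_{\rm sig}$ and $E_k$ are real symmetric, and $C_{\rm sig}$ has eigenvalues $\lambda_1>\dots>\lambda_n$. Put
\[
\Delta=\lambda_1-\lambda_n,\qquad g=\min_a(\lambda_a-\lambda_{a+1}),\qquad \varepsilon=\sup_k\|\tf E_k\|.
\]

\subsection{Cayley Iteration and Diagonalization Objective}

For symmetric $C$ and $M\in SO(n)$, let $\Omega_C(M)=[M^\top CM,\diag(M^\top CM)]\in\so$. The iteration is
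\begin{equation}\label{eq:iter}
M_{k+1}=\Phi_k(M_k):=M_k\Cay\bigl(\eta\,\Omega_{C_k}(M_k)\bigr),\qquad \Cay(X)=(I-\tfrac12X)^{-1}(I+\tfrac12X).
\end{equation}
The identity $\Omega_{C+sI}=\Omega_C$ removes $\sigma_k^2$ and the trace of $E_k$~\cite[Theorem~2.1]{LF}. The objective is $f(M)=\frac12\|\off(M^\top C_{\rm sig}M)\|^2$, where $\off X=X-\diag X$. Its zero set $\Mmin$ is the finite set of oriented eigenbases.

\subsection{Step-Size Threshold}

\begin{theorem}[Sharp Step Size]\label{thm:step}
Let $E_k=0$ for all $k$.
\begin{enumerate}[label=(\roman*)]
\item If $0<\eta\le2/\Delta^2$, then $f$ strictly decreases at every step taken from a non-critical point. For Haar-almost every $M_0$, the orbit converges to a point of $\Mmin$.
\item If $\eta>2/\Delta^2$, then $f(M_k)\not\to0$ for Haar-almost every $M_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\|\tf C_{\rm sig}\|_2\ge\Delta/2$, the steps allowed in~\cite{LF} are all below $1/((\sqrt n+2)\Delta^2)$.

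\section{Input-to-State Stability with an Optimal Noise Ball}

From here on, $p$ is a large absolute constant and $c$ is a small one. Both are fixed by the proofs.

\begin{assumption}[Admissible Step and Noise]\label{ass}
For some $\theta\in(0,1]$,
\[
0<\eta\le\frac{2-\theta}{\Delta^2},\qquad \varepsilon\le\Delta K^{-p},\qquad\text{where } K:=\frac{n\Delta}{\theta g}.
\]
\end{assumption}

Let $\rho=\min\{g^2,\theta\Delta^2/2\}$. The \emph{entry time} $T$ is the first $k$ for which $\|M_k-M_\star\|\le c\rho/\Delta^2$ for some $M_\star\in\Mmin$. We set $T=\infty$ if there is no such $k$.

\begin{theorem}[Local ISS]\label{thm:iss}
Under Assumption~\ref{ass}, if $T<\infty$, then for all $k\ge T$,
\begin{equation}\label{eq:iss}
\|M_k-M_\star\|\le e^{-\eta\rho(k-T)/2}+4\Bigl(\frac1g+\frac1{\theta\Delta}\Bigr)\varepsilon .
\end{equation}
\end{theorem}

See Appendix~\ref{app:iss} for the proof.

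\begin{remark}[Optimality]
Let $u,v$ be unit eigenvectors whose eigenvalues differ by $g$, and take $E_k\equiv\varepsilon(uv^\top+vu^\top)/\sqrt2$ with $\varepsilon$ small. By Theorem~\ref{thm:step}, almost every orbit converges to an eigenbasis of $C_{\rm sig}+E_0$. Its distance from $\Mmin$ is $(1+o(1))\varepsilon/g$ as $\varepsilon\to0$. For $\theta\ge g/\Delta$, the radius in~\eqref{eq:iss} is therefore optimal up to a factor of $8$.
\end{remark}

\section{Global Convergence under Persistent Noise}

\subsection{Almost-Global Stability}

\begin{theorem}[Almost-Global ISS]\label{thm:global}
Fix any sequence $(E_k)$ and any step $\eta$ satisfying Assumption~\ref{ass}. Then $T<\infty$ for Haar-almost every $M_0$. Each such orbit therefore has an eigenbasis $M_\star\in\Mmin$ with
\[
\boxed{\ \limsup_{k\to\infty}\|M_k-M_\star\|\le4\Bigl(\frac1g+\frac1{\theta\Delta}\Bigr)\varepsilon .\ }
\]
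\end{theorem}

The noise need not decay, average out, or vary slowly.

\begin{remark}[Order of Quantifiers]
The noise must not depend on $M_0$. Indeed, put $E=-M_0\diag(M_0^\top\tf(C_{\rm sig})M_0)M_0^\top$. Then $M_0$ is a fixed point for $E_k\equiv E$, and $E$ is small whenever $M_0^\top C_{\rm sig}M_0$ has a nearly constant diagonal. So arbitrarily small noise chosen after the start can freeze every point of an open set far from $\Mmin$. Theorem~4.9 of~\cite{LF} allows such noise, and its threshold necessarily depends on $M_0$.
\end{remark}

\subsection{Finite-Time Entry}

Let $q=n(n+1)/2-1$ be the dimension of the Euclidean space of trace-free symmetric matrices.

\begin{theorem}[Uniform Entry Times]\label{thm:time}
Let Assumption~\ref{ass} hold, and let $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Arbitrary noise, random start.} If $(E_k)$ is fixed, $\eta\le1/(2\Delta^2)$ and $M_0$ is Haar-random, then with probability at least $1-\delta$,
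\[
T\le\frac{\exp(K^p)}{\eta\Delta^2}\log\frac e\delta .
\]
\item \emph{Random noise, arbitrary start.} Suppose that the $E_k$ are independent and that each $\tf E_k$ has a density bounded by $\tau^{-q}$. Then for every fixed $M_0$, with probability at least $1-\delta$,
\[
\boxed{\ T\le\frac{K^p}{\eta\Delta^2}\log\frac1{\eta\Delta\tau\delta}.\ }
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Part (i) covers every step allowed in~\cite{LF} and includes the noiseless case. Part (ii) applies, for example, to a deterministic bias plus independent trace-free noise that is uniform on a cube of side $\tau$. The time stays polynomial even if $\tau$ is exponentially smaller than the bias, and even if $M_0$ is an exact saddle.

\section{Conclusion and Limitations}

The double-bracket iteration converges globally up to the step $2/\Delta^2$ and no further. Below that step, convergence survives persistent noise of inverse-polynomial size, and a very small random component makes it take polynomial time.

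\paragraph{Limitations.} The exponent $p$ is large, and we have not optimized it. We do not know whether noise of size $g/\mathrm{poly}(n)$ is always tolerated. We also do not obtain a polynomial entry time for noiseless data and a Haar start. Truncated Cayley maps and the Stiefel variant of~\cite{LF} are not treated.

\section*{Related Works and Proof Roadmap}

\subsection*{Related Works}

\paragraph{Double-Bracket Flows.} The generator $[A,\diag A]$ goes back to Wegner~\cite{We} and G{\l}azek and Wilson~\cite{GW}. Brockett's flow~\cite{Br} uses a fixed diagonal matrix, and Moore, Mahony and Helmke~\cite{MMH} gave sufficient step sizes for its discretization. Gluza~\cite{Gl} proved descent for short steps with the state-dependent generator. From~\cite{LF} we take the iteration, its shift invariance, the input bound, and the use of Givens directions to find negative curvature.

\paragraph{Almost-Global Stability.} The notion is due to Angeli~\cite{An}. The closest general theorem is that of Angeli and Praly~\cite{AP}, who showed that almost-global stability of a gradient-like flow survives sufficiently small disturbances. They assume that the unstable equilibria are isolated, which fails here.

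\paragraph{Saddle Avoidance.} Center-stable manifolds rule out convergence to strict saddles~\cite{Lee}. Mu\c{s}at and Boumal extended this to non-invertible maps~\cite{MB1} and to varying step sizes~\cite{MB2}. We follow~\cite{MB1} in pulling null sets back through maps whose differential is invertible almost everywhere. A persistently forced orbit need not converge at all, so we need a different local argument.

\paragraph{Escape Times.} Gradient descent can take exponential time~\cite{Du}. Injected noise gives polynomial time~\cite{Jin,SFF,CB}. Yin et al.~\cite{Yin} allow adaptive gradient errors, using a random perturbation that dominates them. In Theorem~\ref{thm:time}(ii) the bias is non-adaptive, but it may be far larger than the randomness.

\subsection*{Proof Roadmap}

Appendix~\ref{app:geom} treats one step, and Appendix~\ref{app:iss} treats a neighborhood of $\Mmin$. Appendix~\ref{app:sorted} contains the main new ingredient. While the gradient is small, the sorted diagonal barely moves and $f$ barely rises. As a result, every orbit has a large gradient only for a polynomially bounded time. Appendix~\ref{app:vol} shows that the orbits lingering near saddles have exponentially small volume. It weighs volume expansion against the number of itineraries, an idea from hyperbolic dynamics~\cite{BR,Yo}. Appendix~\ref{app:main} combines these facts.

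\appendix
\section*{Notation and Normalization}

Shift $C_{\rm sig}$ by the midpoint of its spectrum, replace $E_k$ by $\tf E_k$, divide both by $\Delta$, and replace $\eta$ by $\eta\Delta^2$. The orbit is unchanged. After a fixed rotation we may assume
\[
C:=C_{\rm sig}=\diag(\lambda_1,\dots,\lambda_n),\qquad\lambda_1=\tfrac12,\qquad\lambda_n=-\tfrac12 .
\]
Write $A=M^\top CM$, $D=\diag A$, $d_i=A_{ii}$, $\Omega=[A,D]$ and $N=\binom n2$. Let $\Phi$ be the noiseless step. Geodesic distance $\dist$ and volume $\vol$ refer to the Frobenius metric. We identify the tangent vector $M\Xi$ with $\Xi\in\so$.

Constants in $O(\cdot)$ are absolute. Fix
\[
\zeta=K^{-p_0},\qquad\text{and assume }\varepsilon\le\zeta^7,
\]
where $p_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le K^{O(1)}Y$ with an exponent independent of $p_0$. Since $2,n,1/g,1/\theta\le K$, any fixed positive power of $\zeta$ beats such factors once $p_0$ is large. We use this without comment. The constant $p\ge7p_0$ is chosen last.

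Unless stated otherwise, $0<\eta\le2$. The margin $\eta\le2-\theta$ is needed only in Appendix~\ref{app:iss}, Lemma~\ref{lem:climb} and Proposition~\ref{prop:windows}.

\section{One-Step Geometry}\label{app:geom}

\subsection{Basic Estimates}

On $\mathbb R^{n\times n}$, let $\alpha=[A,\cdot\,]$ and $\beta=[D,\cdot\,]$, and let $\mathsf P$ be the projection onto diagonal matrices. These operators are self-adjoint with norm at most $1$. Along $Me^{t\Xi}$ we have $A'=\alpha\Xi$. Differentiating $f=\frac12\|C\|^2-\frac12\|D\|^2$ gives
\begin{equation}\label{eq:hess}
f'=-\langle\Omega,\Xi\rangle,\qquad f''=\langle\Xi,H\Xi\rangle,\qquad H:=\tfrac12(\alpha\beta+\beta\alpha)-\alpha\mathsf P\alpha .
\end{equation}
We regard $H$ as an operator on $\so$. Then $-2I\preceq H\preceq I$. Also $\|\Omega\|_2\le\frac12$.

Let $Q$ be an orthogonal projector. With respect to $\dist$, the maps $M$, $A$ and $MQM^\top$ are $1$-Lipschitz, $\Omega$ is $2$-Lipschitz, and $H$ is $O(1)$-Lipschitz in operator norm. The functions $f$ and $\tr(AQ)$ are $\sqrt n$-Lipschitz.

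For skew $X$, put $R=(I-X/2)^{-1}$ and $U=\Cay(X)=2R-I$. Then $\|R\|_2\le1$ and $\|R-I\|_2\le\|X\|_2/2$. Moreover,
\begin{equation}\label{eq:cay}
U^\top R=RU^\top=R^\top,\qquad U^\top dU=R^\top(dX)R=:\Gamma_X(dX).
\end{equation}
Thus $\Cay$ is $1$-Lipschitz into $(SO(n),\dist)$. Expanding the commutator gives $\|\Omega_{C+E_k}-\Omega\|\le2\varepsilon+2\varepsilon^2\le3\varepsilon$. Hence
\begin{equation}\label{eq:move}
\dist(\Phi_k(M),\Phi(M))\le3\eta\varepsilon,\qquad\dist(\Phi_k(M),M)\le\eta(\|\Omega\|+3\varepsilon).
\end{equation}
In one step, noise therefore changes $f$ and $\tr(AQ)$ by at most $3\sqrt n\,\eta\varepsilon\le\eta\zeta^6$.

\subsection{Descent and the Differential of a Step}

\begin{lemma}[Dimension-Free Descent]\label{lem:descent}
For $0<\eta\le2$,
\[
f(M)-f(\Phi(M))\ge\eta\max\Bigl\{\frac{2-\eta}3\|\Omega\|^2,\ \frac{\|\Omega\|^4}{5n}\Bigr\}.
\]
\end{lemma}

\begin{proof}
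Let $\mathrm i\omega_j$ be the eigenvalues of $\Omega$. Then $\Cay(\eta\Omega)=e^\Theta$, where $\Theta$ is skew, has the same eigenvectors, and has eigenvalues $\mathrm i\vartheta_j$ with $\vartheta_j=2\arctan(\eta\omega_j/2)$. Since $H\preceq I$ everywhere, the decrease is at least
\[
\langle\Omega,\Theta\rangle-\tfrac12\|\Theta\|^2=\sum_j\vartheta_j(\omega_j-\vartheta_j/2).
\]
Each term is even in $\omega_j$. For $0\le\omega\le\frac12$ we have
\[
\vartheta\ge\tfrac{11}{12}\eta\omega,\qquad\omega-\vartheta/2\ge(1-\eta/2)\omega,\qquad\omega-\vartheta/2\ge\omega-\arctan\omega\ge\omega^3/4 .
\]
Sum these bounds and use $\sum_j\omega_j^4\ge\|\Omega\|^4/n$.
\end{proof}

\begin{lemma}[Differential of a Step]\label{lem:diff}
Let $\tilde\Omega$ and $\tilde H$ be formed from $C+E_k$, and put $R=(I-\eta\tilde\Omega/2)^{-1}$. For every $\eta>0$, the differential of $\Phi_k$ is
\begin{equation}\label{eq:J}
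J\Xi=R^\top\bigl(\Xi-\eta\tilde H\Xi-\tfrac{\eta^2}4\tilde\Omega\Xi\tilde\Omega\bigr)R .
\end{equation}
It is invertible almost everywhere, so preimages of null sets under $\Phi_k$ are null. If $\eta\le\frac12$, then $\Phi_k$ is a diffeomorphism and $|\det J|\ge e^{-3N\eta}$.
\end{lemma}

\begin{proof}
Since $\alpha\beta-\beta\alpha=[\Omega,\cdot\,]$, the derivative of $\Omega$ in direction $\Xi$ is
\[
-\beta\alpha\Xi+\alpha\mathsf P\alpha\Xi=-H\Xi+\tfrac12[\Omega,\Xi].
\]
The same holds with tildes. Put $X=\eta\tilde\Omega$ and $U=\Cay(X)$. Then $J\Xi=U^\top\Xi U+R^\top(dX)R$, and
\[
U^\top\Xi U=R^\top\bigl(\Xi-\tfrac12[X,\Xi]-\tfrac14X\Xi X\bigr)R .
\]
The commutators cancel, which gives~\eqref{eq:J}.

At a maximizer of $\|\off(M^\top(C+E_k)M)\|$ we have $\tilde\Omega=0$ and $\tilde H\preceq0$, so $J\succeq I$. Thus the analytic function $\det J$ is not identically zero on the connected manifold $SO(n)$, and its zero set is null. Off that set, $\Phi_k$ is a local diffeomorphism.

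Finally, $\|\tilde H-H\|_2=O(\varepsilon)$ and $\|\tilde\Omega\|_2\le1$. For $\eta\le\frac12$, all singular values of $J$ are at least
\[
(1-\eta^2/4)\bigl(1-\eta-O(\eta\varepsilon)-\eta^2/4\bigr)\ge1-3\eta/2\ge e^{-3\eta}.
\]
So $\Phi_k$ is a covering map. It is homotopic to the identity, so it has degree one and is a diffeomorphism.
\end{proof}

\subsection{Points with Small Gradient}

Define the \emph{saddle region} and a curvature constant by
\[
Z=\{M:\|\Omega\|\le\zeta,\ \|\off A\|\ge g/4\},\qquad\gamma=\frac{g^2}{6n^2}.
\]

\begin{lemma}[Dichotomy]\label{lem:dich}
Let $\|\Omega\|\le\zeta$. If $M\in Z$, then $\lambda_{\min}(H)\le-\gamma$. Otherwise $\|M-M_\star\|\le4\|\Omega\|/g^2$ for some $M_\star\in\Mmin$.
\end{lemma}

\begin{proof}
Recall that $\Omega_{ij}=(d_j-d_i)A_{ij}$. In $Z$, some off-diagonal entry has $|A_{ij}|\ge g/(4n)$, and then $|d_i-d_j|\le\zeta/|A_{ij}|\le|A_{ij}|$. For $\Xi=(e_ie_j^\top-e_je_i^\top)/\sqrt2$,
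\[
\langle\Xi,H\Xi\rangle=(d_i-d_j)^2-4A_{ij}^2\le-3A_{ij}^2\le-\gamma .
\]
If $\|\off A\|<g/4$, Weyl's inequality gives a permutation $\pi$ with $|d_i-\lambda_{\pi(i)}|<g/4$. The $d_i$ are then $g/2$-separated, so $\|\off A\|\le2\|\Omega\|/g$. The entries of $M\off A=CM-MD$ are $(\lambda_a-d_i)M_{ai}$. Therefore
\[
\sum_i(1-M_{\pi(i)i}^2)\le\Bigl(\frac4{3g}\Bigr)^2\|\off A\|^2 .
\]
The nearest signed version $M_\star$ of $\pi$ satisfies $\|M-M_\star\|^2\le2\sum_i(1-M_{\pi(i)i}^2)\le16\|\Omega\|^2/g^4$. It lies in $SO(n)$ because it is close to $M$.
\end{proof}

\begin{lemma}[Positive Spectrum of the Hessian]\label{lem:spec}
If $\|\Omega\|\le\zeta$, every positive eigenvalue of $H$ lies within $O(n\zeta^{1/2})$ of the set
\[
\mathcal S(M)=\{(\lambda_a-\lambda_{a'})(d_i-d_j):1\le a,a',i,j\le n\}.
\]
\end{lemma}

\begin{proof}
Split the sorted $d_i$ into clusters at all gaps of size at least $\zeta^{1/2}$. Let $A'$ be the corresponding block-diagonal part of $A$. Let $D'$ replace each $d_i$ by the mean of its cluster. Then $\|A-A'\|\le\zeta^{1/2}$, $\|D-D'\|_2\le n\zeta^{1/2}$ and $[A',D']=0$.

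The associated operators $\alpha',\beta'$ commute, and $\beta'\mathsf P=0$. Hence the self-adjoint operators $\alpha'\beta'$ and $\alpha'\mathsf P\alpha'\succeq0$ have product zero. A positive eigenvalue of $H'=\alpha'\beta'-\alpha'\mathsf P\alpha'$ is thus an eigenvalue of $\alpha'\beta'$. It is a difference of eigenvalues of $A'$ times a difference of eigenvalues of $D'$. The claim follows from Weyl's inequality, since $\|H-H'\|_2=O(n\zeta^{1/2})$ and $0\in\mathcal S(M)$.
\end{proof}

\section{Local Stability Analysis}\label{app:iss}

\begin{proof}[Proof of Theorem~\ref{thm:iss}]
Write $M_k=M_\star\Cay(\Xi_k)$, so that $\|M_k-M_\star\|\le\|\Xi_k\|$ and $\|\Xi_T\|\le2c\rho$. Let $\alpha$ be evaluated at $M_\star$, and put $\mathcal E_k=M_\star^\top E_kM_\star$. While $\Xi_k$ is small, Taylor expansion gives
\[
\Xi_{k+1}=(I-\eta\alpha^2)\Xi_k-\eta\alpha\mathcal E_k+O\bigl(\eta(\|\Xi_k\|^2+\varepsilon^2)\bigr).
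\]
The constant is absolute because the Frobenius norm is submultiplicative and $\|\alpha\|_2\le1$. On $\so$, the eigenvalues of $\alpha^2$ are $x^2$ with $g\le x\le1$. For these $x$, the condition $\eta\le2-\theta$ gives
\[
|1-\eta x^2|\le\max\{e^{-\eta x^2},1-\theta\},\qquad|1-\eta x^2|\le1-\eta\rho .
\]
Let $Y_k$ solve the linear part of the recursion with $Y_T=0$. For $x\ge g$ we have $xe^{-x^2t}\le t^{-1/2}e^{-g^2t/2}$. Hence
\[
\frac{\|Y_k\|}{\varepsilon}\le\eta\sum_{j\ge0}\max_{g\le x\le1}x|1-\eta x^2|^j\le\eta+\int_0^\infty t^{-1/2}e^{-g^2t/2}\,dt+\frac\eta\theta\le\frac{\sqrt{2\pi}}g+\frac4\theta .
\]
Put $z_k=\|\Xi_k-Y_k\|$. If $z_k\le2c\rho$ and $c$ is small, then
\[
z_{k+1}\le(1-\eta\rho)z_k+O\bigl(\eta(z_k^2+\|Y_k\|^2+\varepsilon^2)\bigr)\le(1-\eta\rho/2)z_k+(\eta\rho/2)\varepsilon .
\]
Since $\varepsilon\le2c\rho$, the bound $z_k\le2c\rho$ persists. So $z_k\le e^{-\eta\rho(k-T)/2}+\varepsilon$. Adding the bound on $Y_k$ gives~\eqref{eq:iss}.
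\end{proof}

\section{The Sorted Diagonal}\label{app:sorted}

Call a time $k$ \emph{quiet} if $\|\Omega(M_k)\|\le\zeta$. A \emph{quiet run} is a finite interval of quiet times. By~\eqref{eq:move}, a step from a quiet time has length at most $2\eta\zeta\le4\zeta$.

Let $d_1^\downarrow\ge\dots\ge d_n^\downarrow$ be the sorted diagonal of $A$, and define
\[
S_m=\sum_{i\le m}d_i^\downarrow,\qquad G_m=d_m^\downarrow-d_{m+1}^\downarrow=2S_m-S_{m-1}-S_{m+1}\ge0 .
\]
We write $S_m(k)$, $G_m(k)$ and $d^\downarrow(k)$ for the values at $M_k$. The sums $S_0$ and $S_n$ are constant.

\subsection{A Maximum Principle}

\begin{lemma}[Maximum Principle]\label{lem:max}
Consider a finite sequence in $SO(n)$ and $r>0$. For each $0<m<n$, suppose that $S_m(s)-S_m(t)\le r$ whenever $s\le t$ and $G_m(k)\ge r$ for all $s\le k<t$. Then $S_m(s)-S_m(t)\le n^2r/2$ for all $m$ and all $s\le t$.
\end{lemma}

\begin{proof}
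Let $v_m=\max_{s\le t}(S_m(s)-S_m(t))\ge0$, and take a maximizing pair. Either $v_m\le r$, or there is a first $k\in[s,t)$ with $G_m(k)<r$. In the second case $S_m(s)\le S_m(k)+r$. From $G_m(k)<r$ and $G_m(t)\ge0$ we also get
\[
S_m(k)-S_m(t)\le\tfrac12(v_{m-1}+v_{m+1})+\tfrac r2 .
\]
In both cases $v_m\le\frac12(v_{m-1}+v_{m+1})+\frac32r$. So $v_m-\frac32r\,m(n-m)$ is convex in $m$. It vanishes at $m=0$ and $m=n$, and is therefore nonpositive.
\end{proof}

To check the hypothesis, we compare $S_m$ with sums of eigenvalues. When $G_m>0$, let $Q$ be the coordinate projector onto the $m$ largest diagonal entries. Then $S_m=\tr(AQ)$. Put
\[
x=\|[A,Q]\|\le\|\Omega\|/G_m,\qquad y_a=(MQM^\top)_{aa}\in[0,1].
\]
Let the \emph{label} $\chi\in\{0,1\}^n$ be a rounding of $y$ to the nearest integers. The matrix $\hat Q=MQM^\top$ is a projector, and $x^2=\sum_{a,a'}(\lambda_a-\lambda_{a'})^2\hat Q_{aa'}^2$. Since also $S_m=\langle\lambda,y\rangle$, we obtain
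\begin{equation}\label{eq:round}
\sum_ay_a(1-y_a)\le\frac{x^2}{g^2},\qquad\|y-\chi\|_1\le\frac{2x^2}{g^2},\qquad|S_m-\langle\lambda,\chi\rangle|\le\frac{x^2}{g^2}.
\end{equation}

\begin{lemma}[Rigidity]\label{lem:rigid}
For any times $s,t$ in one quiet run, $\|d^\downarrow(s)-d^\downarrow(t)\|_\infty\le n^2\zeta^{1/2}$.
\end{lemma}

\begin{proof}
Let $r=\zeta^{1/2}$, and suppose that $G_m(k)\ge r$ for $s\le k<t$, with $s<t$. Each $d_i$ moves by at most $4\zeta$ per step. So $Q$ is constant on $[s,t]$, and $G_m\ge r/2$ there. This gives $x^2\le4\zeta$. By~\eqref{eq:round}, $y$ stays within $8\zeta/g^2$ of its label. It moves by at most $4\zeta$ per step, so the label is constant. Hence $|S_m(s)-S_m(t)|\le8\zeta/g^2\le r$.

The same argument applies to the run read backward. Lemma~\ref{lem:max} in both directions gives $|S_m(s)-S_m(t)|\le n^2r/2$ for all $s,t$. Now take differences in $m$.
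\end{proof}

\subsection{The Objective Barely Rises on a Quiet Run}

Rigidity alone lets $f$ rise by about $\zeta^{1/2}$. Leaving the quiet region is only guaranteed to lower $f$ by about $\zeta^2$. We close this gap using the fact that the partial sums are nearly increasing.

\begin{lemma}[No Climbing]\label{lem:climb}
Let $\eta\le2-\theta$. If $s\le t$ lie in one quiet run, then $f(M_t)-f(M_s)\lesssim\zeta^{5/2}$.
\end{lemma}

\begin{proof}
Put $r=(8\zeta/\theta)^2$.

\textbf{Step 1 (One step).} Suppose $\|\Omega\|\le\zeta$ and $G_m\ge r$ at $M$. Let $X$ be the off-block part of $A$ with respect to $Q$, so that $\|X\|=x$. The matrix $W=[\Omega,Q]$ has entries $|d_i-d_j|X_{ij}$. Thus $\|W\|\le x$ and
\[
\langle X,W\rangle\ge\max\{\|W\|^2,\ rx^2\}\ge\sqrt r\,x\|W\|.
\]
Let $U=\Cay(\eta\Omega)$ and $R=(I-\eta\Omega/2)^{-1}$. Then $[U,Q]=2[R,Q]=\eta RWR$. By~\eqref{eq:cay},
\[
Y:=UQU^\top-Q=\eta RWR^\top .
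\]
The noiseless step changes $\tr(AQ)$ by $\langle A,Y\rangle$. As $Y$ is a difference of projectors of equal rank, its two diagonal blocks are semidefinite, with traces $\mp\|Y\|^2/2$. Using $\|A\|_2\le\frac12$, we get
\[
\langle A-X,Y\rangle\ge-\tfrac12\|Y\|^2\ge-\tfrac12\eta^2\|W\|^2 .
\]
Also $\|RWR^\top-W\|\le2\zeta\|W\|$. Therefore
\[
\langle A,Y\rangle\ge\eta\langle X,W\rangle\Bigl(1-\frac\eta2-\frac{2\zeta}{\sqrt r}\Bigr)\ge\frac{\eta\theta}4rx^2\ge2\eta\zeta^2x^2 .
\]
Including the noise, at a quiet time $k$ with $G_m(k)\ge r$,
\begin{equation}\label{eq:gain}
S_m(k+1)\ge\tr(A_{k+1}Q_k)\ge S_m(k)+\eta\zeta^2(2x_k^2-\zeta^4).
\end{equation}
Moreover, $MQ_kM^\top$ moves by at most $\eta(x_k+3\varepsilon)$ in this step.

\textbf{Step 2 (An open gap).} We claim that
\begin{equation}\label{eq:open}
G_m(k)\ge r\ \text{ for all }s\le k<t\quad\Longrightarrow\quad S_m(s)-S_m(t)\le\zeta^3 .
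\end{equation}
Call $k\in[s,t)$ \emph{settled} if $x_k\le\zeta^2$. By~\eqref{eq:gain}, a step from a settled time lowers $S_m$ by at most $2\zeta^6$. Any other step raises it by at least $\eta\zeta^2x_k^2$. At settled times, $|S_m-\langle\lambda,\chi\rangle|\le\zeta^4/g^2$ by~\eqref{eq:round}.

Let $k<k'$ be consecutive settled times with different labels. There are two cases.
\begin{itemize}[nosep]
\item Suppose $Q_{j+1}\ne Q_j$ for some $k\le j<k'$. Since $G_m(j+1)\ge r$, the first inequality in~\eqref{eq:gain} then gains an additional $r\ge\zeta^2$.
\item Suppose $Q$ is constant on $[k,k']$. Then some $y_a$ crosses $[\frac14,\frac34]$ in steps of size at most $4\zeta$. The steps starting in that interval have total length at least $\frac13$. At their starting times $j$, \eqref{eq:round} gives $x_j\ge g/3$, so each has length at most $2\eta x_j$. Summing over these times gives $\sum\eta x_j^2\ge g/18$.
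\end{itemize}
In both cases $S_m(k')-S_m(k)\ge\zeta^2g/18-2\zeta^6>2\zeta^4/g^2$. Hence $\langle\lambda,\chi\rangle$ is nondecreasing along the settled times.

If there is no settled time, $S_m$ increases on $[s,t]$. Otherwise, comparing with the first and last settled times gives $S_m(s)-S_m(t)\le2\zeta^4/g^2+2\zeta^6\le\zeta^3$. This proves~\eqref{eq:open}.

\textbf{Step 3 (Summation).} Since $\zeta^3\le r$, Lemma~\ref{lem:max} gives $S_m(s)-S_m(t)\le n^2r/2$ for every $m$. If $G_m(s)\ge3n^2\zeta^{1/2}$, then Lemma~\ref{lem:rigid} keeps $G_m\ge r$ throughout the run, and the better bound~\eqref{eq:open} applies. Use $f=\frac12\|C\|^2-\frac12\|d^\downarrow\|^2$, convexity, summation by parts, and $\sum_mG_m\le1$:
\begin{align*}
f(M_t)-f(M_s)&\le\langle d^\downarrow(s),\,d^\downarrow(s)-d^\downarrow(t)\rangle=\sum_{m=1}^{n-1}G_m(s)\bigl(S_m(s)-S_m(t)\bigr)\\
&\le\zeta^3+\tfrac32n^5\zeta^{1/2}r\lesssim\zeta^{5/2}.\qedhere
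\end{align*}
\end{proof}

\begin{proposition}[Few Non-Quiet Times]\label{prop:windows}
Let $\eta\le2-\theta$, $w=\lceil1/(6\eta)\rceil$ and $B=\lceil\zeta^{-3}\rceil$. On every orbit, the non-quiet times are covered by at most $B$ windows of the form $[k,k+w)$.
\end{proposition}

\begin{proof}
Write $\Omega_j=\Omega(M_j)$. By~\eqref{eq:move}, $\|\Omega_{j+1}\|\ge(1-3\eta)\|\Omega_j\|$ whenever $\|\Omega_j\|\ge6\varepsilon$. So if $k$ is not quiet, then $\|\Omega_j\|\ge\zeta/2$ on $[k,k+w)$. By Lemma~\ref{lem:descent}, each of these $w$ steps lowers $f$ by at least $\eta\theta\zeta^2/12-\eta\zeta^6\ge\eta\theta\zeta^2/13$. Together they lower it by at least $\theta\zeta^2/78$.

Start each new window at the first non-quiet time not yet covered. The times between two windows form a quiet run. On that run and the one step leaving it, $f$ rises by $\lesssim\zeta^{5/2}$, by Lemmas~\ref{lem:climb} and~\ref{lem:descent}. So from the start of one window to the start of the next, $f$ falls by at least $\theta\zeta^2/100$. Since $0\le f\le n/8$, there are at most $B$ windows.
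\end{proof}

\section{Volume of Trapped Orbits}\label{app:vol}

\subsection{Orbits in a Thin Tube}

The following is a cone-field argument of standard type. It requires expansion only of volume, and it does not assume that the maps are invertible.

\begin{lemma}[Tube Volume]\label{lem:tube}
Let $\mathbb B$ be the open ball of radius $r$ about $0$ in $\mathbb R^u\times\mathbb R^{N-u}$, with $u\ge1$. Let $\phi_0,\dots,\phi_{\ell-1}:\mathbb B\to\mathbb R^N$ be $C^1$ maps, and suppose that $\|D\phi_j-L_j\oplus L_j'\|_2\le\nu$ on $\mathbb B$, where
\[
\sigma_{\min}(L_j)\ge\kappa>4\nu,\qquad\|L_j'\|_2\le\kappa-4\nu,\qquad|\det L_j|(1-2\nu/\kappa)^u\ge e^h .
\]
Then the points of $\mathbb B$ whose $\ell$ successive images all lie in $\mathbb B$ form a set of measure at most $(2r)^Ne^{-h\ell}$.
\end{lemma}

\begin{proof}
Consider the cone of vectors $(z,z')$ with $\|z'\|\le\|z\|$. A linear map within $\nu$ of $L_j\oplus L_j'$ sends such a vector to some $(v,v')$ with
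\[
\|v-L_jz\|\le2\nu\|z\|,\qquad\|v'\|\le(\kappa-2\nu)\|z\|\le\|v\|.
\]
So the cone is preserved for tangent vectors. By convexity of $\mathbb B$, it is also preserved for differences of points.

Fix the second component of the starting point. On the surviving part of this slice, send each point to the first component of its $\ell$-th image. This map is injective by the estimate for differences. The tangent spaces of the successive images of the slice are graphs over $\mathbb R^u$ inside the cone. On the first component, step $j$ acts as $L_j$ plus an error of norm at most $2\nu$, so its determinant has modulus at least $e^h$. The surviving part of the slice thus has measure at most $(2r)^ue^{-h\ell}$. Fubini's theorem finishes the proof.
\end{proof}

\subsection{Orbits in the Saddle Region}

Fix the noise sequence. Let $\mathcal W_{k,\ell}$ be the set of values of $M_k$ for which $M_k,\dots,M_{k+\ell}$ all lie in $Z$.

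\begin{proposition}[Exponentially Thin Trapped Sets]\label{prop:trap}
For $0<\eta\le2$ and all $k,\ell\ge0$,
\[
\vol(\mathcal W_{k,\ell})\le\exp\bigl(K^{O(1)}-\eta\gamma\ell/4\bigr).
\]
\end{proposition}

\begin{proof}
Take $k=0$. Put $b=\gamma/(24n^6)$ and $r=c_1b$, where $c_1$ is a small absolute constant. Note that $1/r\lesssim1$. Fix a reference orbit $\bar M_0,\dots,\bar M_\ell$ in $Z$, and write $H_j=H(\bar M_j)$.

\textbf{Step 1 (A spectral gap that persists).} By Lemmas~\ref{lem:spec} and~\ref{lem:rigid}, every positive eigenvalue of every $H_j$ lies within $O(n^2\zeta^{1/2})\le b$ of the single set $\mathcal S=\mathcal S(\bar M_0)$. This set has at most $n^4$ elements.

The function $\psi(\mu)=(1-|1-\eta\mu|)/\eta$ is $1$-Lipschitz, and $\psi(\mu)=\mu$ for $\mu\le0$. Split $(0,\gamma/(4n^2)]$ into $2n^4$ intervals of length $3b$. One of them misses $\psi(\mathcal S)$. Its open middle third $(\xi,\xi+b)$ then misses $\psi(\operatorname{spec}H_j)$ for all $j$.

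Put $\kappa=1-\eta\xi$ and $\nu=\eta b/4$. Each eigenvalue of $I-\eta H_j$ has modulus either at least $\kappa$ or at most $\kappa-4\nu$. Let $\Pi_j$ be the spectral projector for the first group, and let $u$ be its rank. By Lemma~\ref{lem:dich}, this group contains an eigenvalue at least $1+\eta\gamma$. The restriction $L_j$ of $I-\eta H_j$ to the range of $\Pi_j$ therefore satisfies
\begin{equation}\label{eq:det}
|\det L_j|(1-2\nu/\kappa)^u\ge(1+\eta\gamma)\bigl(1-\eta(\xi+b)\bigr)^N\ge(1+\eta\gamma)(1-\eta\gamma/8)\ge e^{\eta\gamma/2}.
\end{equation}

\textbf{Step 2 (Moving frames).} We have $\|H_{j+1}-H_j\|_2=O(\eta\zeta)$. Let $v$ and $v'$ be unit eigenvectors of $H_j$ and $H_{j+1}$ from different groups. Their eigenvalues differ by at least $b$, so
\[
|\langle v,v'\rangle|\le|\langle v,(H_{j+1}-H_j)v'\rangle|/b .
\]
This Davis--Kahan estimate~\cite{DK} gives $\|\Pi_{j+1}-\Pi_j\|_2\lesssim\eta\zeta$. In particular, $u$ does not depend on $j$. Rotating through the principal angles, we can choose isometries $F_j:\mathbb R^N\to\so$ that map $\mathbb R^u$ onto the range of $\Pi_j$ and satisfy $\|F_{j+1}-F_j\|_2\lesssim\eta\zeta$.

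\textbf{Step 3 (One tube).} For $\|\Xi\|<r$, express the step in Cayley charts:
\[
\varphi_j(\Xi)=\Cay^{-1}\bigl(\bar M_{j+1}^\top\Phi_j(\bar M_j\Cay\Xi)\bigr).
\]
At $\bar M_j\Cay\Xi$ we have $\|\Omega\|\le\zeta+2r$. So \eqref{eq:move} and~\eqref{eq:J} give
\[
\varphi_j(\Xi)-\Xi=O(\eta(r+\zeta)),\qquad J=I-\eta H_j+O(\eta(r+\zeta)).
\]
By~\eqref{eq:cay}, $D\varphi_j(\Xi)=\Gamma_{\varphi_j(\Xi)}^{-1}J\,\Gamma_\Xi$. Here $\Gamma_0=I$, and $\Gamma$ is $O(1)$-Lipschitz near $0$. Write $J=I+(J-I)$ and use $\|J-I\|_2=O(\eta)$ to get
\[
D\varphi_j=I-\eta H_j+O(\eta(r+\zeta)).
\]
For small $c_1$, the maps $\phi_j=F_{j+1}^\top\varphi_jF_j$ thus have derivative within $\nu$ of the block-diagonal matrix $F_j^\top(I-\eta H_j)F_j$. By~\eqref{eq:det}, Lemma~\ref{lem:tube} applies with $h=\eta\gamma/2$.

A point within Frobenius distance $r/4$ of $\bar M_j$ has chart coordinate of norm at most $r/2$. Also, the charts do not increase volume. So the starting points whose orbits stay within $r/4$ of the reference orbit have volume at most $e^{-\eta\gamma\ell/2}$.

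\textbf{Step 4 (Counting tubes).} Take a maximal $r/16$-separated subset of $SO(n)$ in the Frobenius norm. It has at most $\exp(K^{O(1)})$ points. Put $s=\lfloor r/(32\eta\zeta)\rfloor\ge1$. In $s$ steps, an orbit in $Z$ moves by at most $r/16$.

Encode such an orbit by nearest net points at the times $0,s,2s,\ldots\le\ell$. Successive code points are within $3r/16$ of each other. By volume comparison in $\mathbb R^{n\times n}$, each has at most $7^{n^2}$ possible successors. The number of codes is therefore at most
\[
\exp(K^{O(1)})\,7^{n^2\ell/s}\le\exp\bigl(K^{O(1)}+\eta\gamma\ell/4\bigr),
\]
because $1/s\lesssim\eta\zeta$. Two orbits with the same code stay within $r/4$ of each other. Choose one reference orbit for each code that occurs, and sum the bounds from Step~3.
\end{proof}

\section{Proofs of the Global Theorems}\label{app:main}

By Proposition~\ref{prop:trap}, each set $\bigcap_\ell\mathcal W_{k,\ell}$ is null. Pull these sets back to time $0$ with Lemma~\ref{lem:diff}, and take the union over $k$. For $0<\eta\le2$ this gives:
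\begin{equation}\label{eq:null}
\text{the set of $M_0$ whose orbit eventually remains in $Z$ is null.}
\end{equation}

\subsection{Sharp Step Size}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Take $\theta=1$ in the definition of $K$.

\textbf{(i)} Lemma~\ref{lem:descent} gives strict descent and $\Omega(M_k)\to0$, also at $\eta=2$. If $\|\off A_k\|\ge g/4$ for all $k$, the orbit eventually remains in $Z$. By~\eqref{eq:null}, this happens only for a null set of starts. Otherwise, descent keeps $\|\off A_k\|<g/4$ from some time on, and Lemma~\ref{lem:dich} shows that $M_k$ approaches $\Mmin$. This set is finite and the step lengths tend to zero, so the orbit converges.

\textbf{(ii)} Let $\eta>2$. If $f(M_k)\to0$, then $\Omega(M_k)\to0$, and as above the orbit converges to some $M_\star\in\Mmin$. There $H=\alpha^2$ has the eigenvalue $(\lambda_1-\lambda_n)^2=1$. So the differential of $\Phi$ has the eigenvalue $1-\eta<-1$.

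We now use~\cite[Theorem~2]{MB1}. It states that, for a $C^1$ self-map of a manifold whose differential is invertible almost everywhere, only a null set of orbits converges to a fixed point having an eigenvalue of modulus greater than $1$. Lemma~\ref{lem:diff} supplies the hypothesis.
\end{proof}

\subsection{Almost-Global Stability}

Since $4\zeta/g^2\le c\rho$, Lemma~\ref{lem:dich} shows that $M_k\in Z$ at every quiet time $k<T$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Proposition~\ref{prop:windows}, every orbit is quiet from some time on. If $T=\infty$, it therefore eventually remains in $Z$. By~\eqref{eq:null}, $T<\infty$ for almost every start. Theorem~\ref{thm:iss} gives the limit bound.
\end{proof}

\subsection{Entry Times}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
From now on $p_0$ is fixed, so $B=K^{O(1)}$. Choose $B+1$ deterministic intervals $[k_i,k_i+\ell_i]$, for $0\le i\le B$, with $k_{i+1}=k_i+\ell_i+w$. Each window of Proposition~\ref{prop:windows} meets at most one of them. So one of the intervals is entirely quiet, and
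\begin{equation}\label{eq:union}
\Pr(T>k_{B+1})\le\sum_{i=0}^B\Pr(M_{k_i}\in\mathcal W_{k_i,\ell_i}).
\end{equation}
We choose $\ell_i$ so that each term is at most $\delta/(B+1)$. Note that $\eta w\le3$.

\textbf{(i)} The Cayley image of the unit ball shows that $\vol(SO(n))\ge\exp(-K^{O(1)})$. By Lemma~\ref{lem:diff}, the density of $M_k$ with respect to $\vol$ is then at most $\exp(K^{O(1)}+3N\eta k)$. Take $k_0=0$, and put $z_i=\eta k_i+\log(e/\delta)$. By Proposition~\ref{prop:trap}, a length with $\eta\ell_i\le K^{O(1)}z_i$ suffices. Then $z_{i+1}\le K^{O(1)}z_i$, and so
\[
\eta k_{B+1}\le K^{O(B)}\log(e/\delta)\le\exp(K^{O(1)})\log(e/\delta).
\]

\textbf{(ii)} The linearized effect of the noise can be degenerate at a saddle, so we use the full quadratic generator. Fix $M$ and a Borel set $\mathcal Y\subset\so$ of Lebesgue measure $|\mathcal Y|$. We claim that
\begin{equation}\label{eq:anti}
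\Pr\bigl(\Omega_{C+E_k}(M)\in\mathcal Y\bigr)\le(2/\tau)^q(N+1)\,|\mathcal Y|^{1/(N+1)}.
\end{equation}
The matrix $\mathcal E=M^\top E_kM$ lies in the unit ball and has density at most $\tau^{-q}$. Let $\tilde d$ be the diagonal of $A+\mathcal E$, and let $s>0$.

The condition $\min_{i<j}|\tilde d_i-\tilde d_j|<s$ confines $\mathcal E$ to $N$ slabs. Their total volume inside the unit ball is at most $2^qNs$. Outside these slabs, fix the diagonal of $\mathcal E$. The generator is then an affine function of $\off\mathcal E$, with determinant of modulus $\prod_{i<j}|\tilde d_i-\tilde d_j|\ge s^N$. This part contributes volume at most $2^qs^{-N}|\mathcal Y|$. Taking $s=|\mathcal Y|^{1/(N+1)}$ proves~\eqref{eq:anti}; if $|\mathcal Y|=0$, let $s\to0$.

Now let $k\ge1$, and condition on all noise matrices except $E_{k-1}$. This fixes both $M_{k-1}$ and $\mathcal W_{k,\ell}$, and leaves the law of $E_{k-1}$ unchanged. The generator always has operator norm at most $1$. On $\{\|Y\|_2\le1\}$, the map $Y\mapsto M_{k-1}\Cay(\eta Y)$ is injective. By~\eqref{eq:cay}, its differential has singular values at least $\eta/2$. So the set $\mathcal Y$ of such $Y$ that land in $\mathcal W_{k,\ell}$ satisfies $|\mathcal Y|\le(2/\eta)^N\vol(\mathcal W_{k,\ell})$. Proposition~\ref{prop:trap} and~\eqref{eq:anti} give
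\[
\Pr(M_k\in\mathcal W_{k,\ell})\le\exp\Bigl(K^{O(1)}\log\frac1{\eta\tau}-\frac{\eta\gamma\ell}{4(N+1)}\Bigr).
\]
Here we used $\tau\le2\varepsilon$, which holds because the density is supported in the ball of radius $\varepsilon$.

This bound does not depend on $k$. In~\eqref{eq:union} we may therefore take $k_0=1$ and one common length $\ell_i=\lceil K^{O(1)}\eta^{-1}\log(1/(\eta\tau\delta))\rceil$. Then $k_{B+1}\le K^{O(1)}\eta^{-1}\log(1/(\eta\tau\delta))$. Undoing the normalization replaces $\eta$ by $\eta\Delta^2$ and $\tau$ by $\tau/\Delta$, which gives the stated bounds for $p$ large enough.
\end{proof}

\end{document}
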